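\documentclass[runningheads]{llncs}

\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\frog}{\textsc{FRoG}}
\newcommand{\qedef}{\hfill$\diamond$}
\newcommand{\lag}{\operatorname{lag}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\veto}{\mathrm{veto}}

\begin{document}

\title{Subgame Perfect Equilibria of Sequential Routing Games with Cycles Are EXPTIME-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equilibria of Sequential Routing Games Are EXPTIME-Hard}
\institute{}
\maketitle

\begin{abstract}
In a sequential routing game, agents travel through FIFO queues and choose their paths one edge at a time. In a subgame perfect equilibrium (SPE), everybody arrives after polynomially many rounds. We prove that pure SPEs are nevertheless EXPTIME-hard when the network may have directed cycles and every agent has her own sink. With sequential moves an SPE always exists, and computing the paths of any SPE is EXPTIME-hard. With simultaneous moves, deciding whether an SPE exists is EXPTIME-complete, whether ties are broken by priorities on agents or on incoming edges. Thus neither problem has a polynomial-time algorithm, without any complexity assumption. The polynomial-space upper bounds stated by Ismaili (2018) for agent priorities fail unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
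\end{abstract}

\section{Introduction}

A routing game over time describes selfish agents who move through a network and delay each other when they meet. In the sequential version \cite{cao2017,ismaili2018}, an agent does not commit to a path. She observes the traffic and picks her next edge at every vertex. The natural solution concept is then the subgame perfect equilibrium (SPE), and it matters whether agents with bounded computing power can play one.

These games look as if they had a short horizon. Among $n$ agents in a network with unit edges and vertex set $V$, anyone can reach her sink within $n|V|$ rounds, whatever the others do. Games of polynomial length can be solved in polynomial space, so PSPACE seems to be the worst that can happen.

We show that the problems are EXPTIME-hard. Whether an agent should leave a cycle now depends on what the others would do if she went round once more. That depends in turn on what would happen if one of them went round once more. Every equilibrium play in this chain is short, but the chain can be exponentially long, and its far end can determine the first move.

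\textbf{Related Work.}
For atomic \emph{routing games over time} with paths fixed in advance, best responses and pure Nash equilibria were studied in \cite{hoefer2011,werth2014,ismaili2017,harks2018}. Under FIFO with priorities on agents, equilibrium existence is $\Sigma_2^P$-complete \cite{ismaili2017}.

\emph{Sequential routing games} are due to Cao, Chen, Chen and Wang \cite{cao2017,cao2021}. They break ties by priorities on incoming edges, and construct an SPE when the network is acyclic and the sink is common. Ismaili \cite{ismaili2018} allows cycles and different sinks, and we use his model. For priorities on agents, he shows that finding an SPE under sequential moves and deciding existence under simultaneous moves are PSPACE-hard. To our knowledge, these were the best lower bounds. He leaves edge priorities for further study, after showing that they make best responses to fixed paths tractable.

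Theorem 3 of \cite{ismaili2018} also states that both problems can be solved in polynomial space. Its proof discards the histories beyond a polynomial number of rounds. Those histories are off the equilibrium path, but their equilibria determine the incentives at earlier histories. Our results show that this step cannot be repaired unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$. The issue does not arise on acyclic networks, where the whole game tree has polynomial depth.

Among \emph{other sequential models}, congestion games in which each player moves once have game trees of polynomial depth \cite{paesleme2012,correa2019}. Dynamic network congestion games have no queues and a number of players written in binary; Bertrand et al.\ \cite{bertrand2020} decide the existence of an SPE of bounded cost in 2EXPSPACE. For turn-based quantitative reachability games on an explicit graph, constrained SPE existence is PSPACE-complete \cite{brihaye2020}. It is EXPTIME-complete for preferences given by automata \cite{bruyere2026}, by a reduction in which the play spells out a run of an alternating machine. Here no equilibrium play is long enough to do that, and the only preference is to arrive early.

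\textbf{Our contributions.}
Strategies are pure, edges have unit length and capacity, and agents are listed one by one. The hard instances have directed cycles and one sink per agent.
\begin{enumerate}[leftmargin=16mm]
\item[\bf Th. 1] Under sequential moves, finding the paths of an SPE is EXPTIME-hard, even if all SPEs induce the same paths.
\item[\bf Th. 2] Under simultaneous moves, deciding whether an SPE exists is EXPTIME-hard, both with priorities on agents and with priorities on incoming edges.
\item[\bf Th. 3] All these problems can be solved in exponential time.
\end{enumerate}
In an acyclic reduction, auxiliary agents with a single path can serve as machinery. Ours must remain available for exponentially long, so they travel on cycles and can choose to leave them. The main work is to make each of them willing to stay.

\section{Preliminaries}

\begin{definition}[Sequential FIFO routing game, \frog\ \cite{ismaili2018}]
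A \frog\ consists of a digraph $G=(V,E)$ and $n$ agents. Each agent has a source, and a sink reachable from it. Each edge is a FIFO queue. In round $0$, every agent enters an edge out of her source. In each later round, every non-empty queue releases its first agent, and then:
\begin{itemize}
\item if the head of the edge is her sink, she exits, and her \emph{cost} is the round number;
\item otherwise, if the head has no outgoing edge, she exits with cost $\infty$;
\item otherwise she chooses an outgoing edge and enters it in the same round.
\end{itemize}
An agent who never exits has cost $\infty$.\qedef
\end{definition}
An agent who enters an edge in round $r$ behind $w$ others is released in round $r+1+w$. We say that she \emph{waits} $w$ rounds there. A strategy maps histories to decisions. A strategy profile is an \emph{SPE} if, after every history, no agent can lower her cost by changing her own strategy.

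\subsection{Tie-breaking, Information and Existence}

Agents \emph{tie} if they enter the same edge in the same round. The three rules of \cite{ismaili2018} are the following.
\begin{enumerate}[leftmargin=11mm]
\item[(RO)] The decisions of a round are simultaneous. Ties follow an order $\succ$ on agents.
\item[(RE)] The decisions of a round are simultaneous. Ties follow an order on the edges entering each vertex (and a fixed order on agents in round $0$).
\item[(RR)] Within a round, agents decide and queue one by one, in an order $\succ$.
\end{enumerate}

We use three standard facts. First, an agent who can still reach her sink can guarantee to do so within $L=n|V|$ rounds. Second, a profile is an SPE as soon as nobody gains by changing a single decision. Indeed, a profitable deviation has finite cost, so it involves finitely many changes, which can be undone from last to first. Third, an SPE always exists under (RR). The game has perfect information and finitely many actions per move, and the payoffs $2^{-\text{cost}}$ are continuous at infinity; such games have a pure SPE \cite{fudenberg1983}.

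\subsection{Computational Problems}

\begin{itemize}[leftmargin=3.3cm]
\item[\textsc{FRoG/RR/Find}:] Given a \frog\ under (RR), output the paths induced by some SPE.
\item[\textsc{FRoG/$\mathcal R$/Exist}:] Given a \frog\ under $\mathcal R\in\{\mathrm{RO},\mathrm{RE}\}$, decide whether it has an SPE.
\end{itemize}
A search problem is EXPTIME-hard if every language in EXPTIME can be decided in polynomial time with one call to it, whichever solution is returned. Both reductions start from a variant of the formula games of \cite{stockmeyer1979}.

\begin{definition}[Register game]
There are Boolean registers $x_0,\dots,x_{m-1}$ with initial values, where $m$ is even, and two players $A$ and $B$. Step $\ell=0,1,\dots$ rewrites register $x_{\ell\bmod m}$. Each register $x_i$ is of one of two types:
\begin{itemize}
\item a \emph{gate} receives $f_i(x_j,x_k)$, where $j\ne k$ both have the parity opposite to $i$;
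\item a \emph{choice} receives a value picked by its owner, who is $A$ if $i$ is odd and $B$ if $i$ is even.
\end{itemize}
Register $x_0$ is a gate. Each player has a \emph{flag}, a gate with initial value $0$, of odd index for $A$ and even index for $B$. The player whose flag is first set to $1$ loses. It is promised that every play sets a flag.\qedef
\end{definition}

\begin{lemma}\label{lem:register}
Deciding the winner of a register game is EXPTIME-hard.
\end{lemma}
\begin{proof}
Every language in EXPTIME is decided by an alternating polynomial-space machine with binary branching that halts on all branches \cite{chandra1981}. Let $A$ control the existential states. One pass over the registers simulates one transition. It consists of a choice for each player, gates that compute the next configuration from the current one and the relevant choice, gates that store the result as the current configuration, and the two flags. The flag of $A$ tests rejection and the flag of $B$ tests acceptance. For the parity conditions, follow each register by a copy of it and let each gate read whichever of the two has the right parity. Add constant gates and dummy inputs where needed.\qed
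\end{proof}

\subsection{Junction Systems}

Our instances keep all cycles away from all congestion.

\begin{definition}[Junction system]
Every agent owns a \emph{garage}, a private digraph containing her source, and one or more \emph{routes}. Some garage vertices are \emph{doors}, with edges to the starts of some of her routes. She \emph{leaves} when she enters such an edge. A door is reachable from every garage vertex, and no edge leads back into a garage.

A route visits a sequence of \emph{junctions} and ends at its owner's private sink, which has no outgoing edge. A junction is a single edge that lies on routes of two or three agents. The rest of a route consists of private paths, called \emph{roads}, except that routes of the same agent may share a suffix.

The system is \emph{rigid} if it is acyclic outside the garages and every route is the only path from its start to its owner's sink.\qedef
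\end{definition}

We always specify an order on agents. For (RE), we rank the roads entering a junction like their owners. The three rules then give the same queues as long as agents keep to their routes. At a junction of two agents, one waits only by losing a tie. At a junction of three, the one with highest priority waits only if the other two enter together one round before her. In both cases the wait is one round, and nobody ever waits more than two rounds at a junction.

The timing can be chosen freely. Fix integer offsets $o(\rho,J)$ and $o(\rho)$ for each route $\rho$ and each junction $J$ on it, agreeing on shared suffixes. Number the junctions $1,2,\dots$ in topological order, and give all sinks the next number. For an integer $\lambda$, put $D_J=\lambda+(2\max|o|+4)\cdot\text{number}(J)$, and define $D_*$ likewise for sinks. Road lengths can then be chosen so that an agent who left in round $t$ and has waited $w$ rounds in total
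\[
\text{enters $J$ in round } t+w+o(\rho,J)+D_J,\qquad
\text{or exits in round } t+w+o(\rho)+D_*.
\]
We specify offsets by saying when the users of a junction meet, and we omit the constant $D_*$ from costs.

The first $\lambda$ edges of every route are private. Let $\Lambda$ bound the time that any agent can spend in the system after those edges, along any path and in any play. It is polynomial and independent of $\lambda$. We take $\lambda=(n+1)(\Lambda+1)$.

The \emph{garage game} is the game in which agents must keep to the route they have entered.

\begin{lemma}\label{lem:garage}
In a rigid system, the \frog\ and the garage game have the same SPE paths. In particular, one has an SPE if and only if the other has.
\end{lemma}
\begin{proof}
A wrong turn off a route costs $\infty$, while keeping to the route has finite cost. So an SPE of the \frog\ restricts to an SPE of the garage game.

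Conversely, extend an SPE of the garage game as follows. Agents on their routes keep to them, agents who took a wrong turn move arbitrarily, and agents in garages ignore wrong turns. The first two groups act optimally. For the third, it suffices to show that past wrong turns do not change their costs.

Suppose that a wrong turn has occurred by round $r$. Everyone who took one left by round $r-\lambda$. Between $r-\lambda$ and $r$ there are $\Lambda$ consecutive rounds in which nobody left. The agents who left before this gap exit before any later agent reaches a junction, with or without wrong turns. So they have no effect on the later agents.\qed
\end{proof}

From now on we work in the garage game.

\begin{lemma}\label{lem:mono}
In a rigid system, fix a route $\rho$ of agent $i$, and the routes and leaving rounds of the others. The rounds in which the others enter the junctions of $\rho$ do not depend on when $i$ leaves. The cost of $i$ is non-decreasing in her leaving round.
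\end{lemma}
\begin{proof}
If the entry of another agent into a junction $J$ of $\rho$ depended on $i$, there would be a path from a junction of $\rho$ to $J$ through that agent's road. This contradicts rigidity. The second claim follows from FIFO, junction by junction.\qed
\end{proof}

\section{The Complexity of Finding an Equilibrium}

\begin{theorem}\label{th:find}
\textsc{FRoG/RR/Find} is EXPTIME-hard, even on instances in which all SPEs induce the same paths.
\end{theorem}

We turn a register game into a war of attrition. Agents circle in their garages and can leave once per lap. Whoever leaves first sets off the others and loses more than a lap. Hence an agent stays if somebody else is about to leave. Two agents represent $A$ and $B$, and the loser of the register game will be the one who has to go first.

\subsubsection{Agents.}
Put $T=40$ and $M=60$. \emph{Lap} $\ell\ge0$ consists of rounds $\ell T+1,\dots,\ell T+T$. There are three kinds of agents, with priorities
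\[
\text{drivers}\succ\text{pawns}\succ\text{relays}.
\]
An agent in her garage is at a door once per lap. This is her \emph{turn}, and she has no other decision. Turns come in the order
\[
x_0,\dots,x_{m-1},\ A,\ B,\ \text{block }0,\ \text{block }1,\ \text{block }2,\ \text{block }3,
\]
and each block has its own agents, in the order
\[
\bullet,\bullet,\ F^1,F^2,\ U,\ [\,\text{pawns},R^1,R^2\,],\ S,\ U',\ H^1_1,H^2_1,\dots,H^1_{M-1},H^2_{M-1},\ \bullet,\bullet .
\]
The bracket is the \emph{pool} of the block, and $R^1,R^2$ are its relays. All agents outside pools are drivers, including the four unnamed ones. To obtain this order under (RR), give each of the five runs of drivers and each of the four pools its own round, and rank agents of the same kind as listed.

Number the drivers from $0$ in this order. There are $m+510$ of them, an even number. The \emph{neighbours} $i^-$ and $i^+$ of a driver $i$ are the previous and the next driver, cyclically, so they have the opposite parity. A relay is given the parity and the neighbours of the driver $S$ of her block.

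The garage of $x_i$ records the lap number modulo $m$ and a value, initially that of the register. If she stays in a lap $\ell\equiv i\pmod m$, she may pick either new value, even if she is a gate. Otherwise her value is unchanged. She has two routes, $0$ and $1$, and can leave only by the route of her current value. Every other garage is a path leading to a cycle of length $T$ with one door. Agents $A$ and $B$ each have a \emph{fast} and a \emph{slow} route, and the remaining agents have one route.

Leaving in lap $\ell$ costs $\ell T$ plus the total wait. A slow route costs $T+1$ more.

Timings are expressed through lags. Suppose that $i$ leaves, and that $j$ leaves $d\in\mathbb Z$ laps after her first turn following the departure of $i$. If $j$ has waited $w$ rounds so far, put
\[
\lag_i(j)=dT+w .
\]
We say that $j$ leaves \emph{just after} $i$ if $d=0$, and \emph{just before} $i$ if $d=-1$.

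\begin{definition}[Grids and alarm]
Each block has two grids, $c=1,2$, and each of its pawns is a column of one of them. The rows of grid $c$ are, from top to bottom, $R^c$, then $F^c$ (row $0$), then $H^c_k$ (row $k$) for $1\le k<M$. Every row meets every column in a junction.
\begin{itemize}
\item A pawn ties with $R^c$ if she left one lap earlier than $R^c$ and $R^c$ has not yet waited.
\item A pawn $p$ ties with the owner $h$ of row $k$ if the wait of $p$ so far is $k+\lag_p(h)$.
\end{itemize}
The \emph{alarm} is a junction of $S$, $R^1$ and $R^2$. A relay $R^c$ enters it one round before $S$ if $\lag_S(R^c)=0$.\qedef
\end{definition}

\begin{definition}[Traps and guards]
A \emph{trap} of level $k$ is a junction on a route of a driver or relay $i$, its \emph{victim}. It uses new pawns from a specified block: one from each grid if $i$ is a driver, and a single one from grid $1$ if $i$ is a relay. If
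\begin{equation}\label{eq:trap}
\text{the wait of $i$ so far}=k+\lag_i(p),
\end{equation}
then pawn $p$ enters the trap one round before a driver victim, or together with a relay victim. So the trap \emph{fires}, adding one to the wait of $i$, exactly when \eqref{eq:trap} holds for all its pawns.

A pawn may have one \emph{guard}: a route of a driver $j$, with a position $d=0$ (just after) or $d=-1$ (just before). This route shares a junction with $p$, immediately before her trap. Let $z=0$ for a driver victim and $z=3$ for a relay. At that junction $p$ ties with $j$, and is delayed, if
\begin{equation}\label{eq:guard}
k+\lag_i(p)=z+\lag_i(j)-dT .
\end{equation}
The guard is \emph{in position} if $j$ takes this route with $\lag_i(j)=dT$.\qedef
\end{definition}
A guard helps the victim by delaying someone who would delay her, as in the loosener of \cite{ismaili2018}. Routing agents along the rows and columns of a grid is a familiar device for network congestion games \cite{ackermann2008}.

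\subsubsection{Main traps.}
Every route of a driver or relay $i$, except the slow routes, has traps of levels $0,\dots,M-1$ in this order. For $S$, the alarm replaces level $0$. If $i$ has parity $e\in\{0,1\}$, the pawns come from block $e$, unless $i$ belongs to that block, in which case they come from block $e+2$.
\begin{itemize}
\item Levels $k<T$ are guarded by every route of $i^-$, in position just before.
\item Levels $k\ge T$ are guarded by every route of $i^+$, in position just after. As an exception, a slow route guards them in position just before.
\end{itemize}
Whenever two routes guard a trap, each guards one of its two pawns.

\subsubsection{Extra traps.}
After her main traps, an agent of parity $e$ has the following ones, at most $16$ per route.
\begin{itemize}
\item \emph{Gate $x_i=f_i(x_j,x_k)$, route $b$.} There is one trap for each pair $(y,y')$ with $f_i(y,y')\neq b$, each of the blocks $e,e+2$, and each of the levels $0,T$. It is guarded by route $1-y$ of $x_j$ and route $1-y'$ of $x_k$. Their positions are those of leaving in the same lap as $x_i$.
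\item \emph{Choice $x_i$, both routes.} There is one trap of level $T$, from block $e$. It is guarded by the fast route of the owner, in position just after for $A$ and just before for $B$.
\item \emph{$A$ and $B$, fast route.} For each of the blocks $e,e+2$, there are traps of levels $0,1,T,T+1$ in this order. They are guarded by route $0$ of her flag, in position just before for $A$ and just after for $B$.
\end{itemize}

Number all traps so that numbers increase along each route. Rows meet columns, and guards meet pawns, in the order of the pawns' traps. Each route visits those of the following parts that it has, in this order:
\[
\begin{array}{ll}
\text{pawn:}&\text{column, guard junction, trap;}\\
\text{driver:}&\text{row, guard junctions, alarm, traps;}\\
\text{relay:}&\text{row, alarm, traps.}
\end{array}
\]
This completes the construction, which takes polynomial time. Three facts hold in every play.
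\begin{enumerate}[leftmargin=10mm]
\item[(F1)] A driver never waits before her alarm or traps. A relay waits at most once in her row, and at most three rounds before her traps. A pawn waits at most three rounds after her column.
\item[(F2)] If a guard of a trap is in position, the trap does not fire while its victim's wait is $z$. Otherwise, by \eqref{eq:trap} and \eqref{eq:guard}, the guard junction would have released the pawn and the guard in the same round.
\item[(F3)] A guard that is not in position delays its pawn only if $k+\lag_i(p)-z$ is a non-zero multiple of $T$.
\end{enumerate}

\begin{lemma}\label{lem:rigid1}
This junction system is rigid.
\end{lemma}
\begin{proof}
Grids, guard junctions, alarms and traps come in this order, and each group is acyclic. A path that reaches a trap can only go on to later traps of the same route, or to a sink.

Let $p$ be a pawn of block $g$, with trap $\tau$. Its victim has the parity of $g$ and lies outside block $g$. We show that a path which turns off the route of $p$ before $\tau$ cannot reach $\tau$. If it exits the grid at the end of a row, it can only reach traps of members of block $g$. Otherwise it exits by a later column, or turns at the guard junction of $p$. It can then reach traps with larger numbers than $\tau$. It can also follow the guard of a pawn of block $g$ to that guard's own traps or, through an alarm, to the traps of two relays. Those victims have the parity opposite to $g$. So the path never reaches $\tau$.

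Now let $i$ be a driver or relay. A turn at a guard junction, alarm or trap leads only to traps and sinks of other agents. There remains a turn in the row of $i$, in a block $g$. The path may exit the grid by a lower row. The owner of that row is a driver other than $S$, $i^-$ and $i^+$, so her route does not lead to the traps of $i$. Or the path may exit by a column. The victim of that pawn lies outside block $g$. Hence her guard belongs to none of $i$, $i^-$, $i^+$ and $S$, who guard only members of block $g$. Again the traps of $i$ are out of reach.\qed
\end{proof}

\begin{lemma}\label{lem:trigger}
In every SPE, an agent leaves at her turn, and not by a slow route, in each of the following situations.
\begin{enumerate}
\item[(a)] She is a relay, or a driver other than $S$, and her neighbour $i^-$ left at that neighbour's most recent turn.
\item[(b)] She is a pawn of grid $c$, and $F^c$ has left.
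\item[(c)] She is $S$, a member of her pool left in this lap, and either $U$ also left in this lap or nobody outside the pool has left.
\end{enumerate}
\end{lemma}
\begin{proof}
In lap $\ell$, staying or taking a slow route costs at least $\ell T+T$. So it suffices to show that by leaving now she waits less than $T$, whatever the others do.

(a) Here $i^-$ leaves just before her. By (F1) and (F2), her wait is at most $z$ after the main traps of levels below $T$. The total is at most $3+20+16<T$.

(b) Row $0$ has negative lag, and the lags of rows $1,\dots,T-1$ are multiples of $T$. So she crosses these rows without waiting. The total is at most $20+3$.

(c) If a relay has left, her lag is negative. If a pawn left in this lap, then the relay of her grid either does not leave in the next lap, or does so and waits once in her row. In all cases some relay has non-zero lag, and $S$ does not wait at the alarm. If $U$ left in this lap, conclude as in (a). Otherwise, the pawns in the traps of $S$ are still in their garages. Their lags are non-negative and all levels are positive, so no trap fires.\qed
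\end{proof}

\begin{lemma}\label{lem:stampede}
Suppose that $q$ is the first agent to leave, in lap $\ell$, and that an SPE is played afterwards.
\begin{enumerate}
\item[(a)] Every other driver leaves just after $q$, and not by a slow route.
\item[(b)] In each block that does not contain $q$, the whole pool leaves just after $q$, and no pawn waits in her column.
\item[(c)] Agent $q$ pays $\ell T+T+1$ on a slow route, and at least $\ell T+M$ on any other.
\item[(d)] If $q$ takes a slow route, then drivers wait only at extra traps, and nobody waits more than $16$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Follow the turn order from $q$. Lemma \ref{lem:trigger}(a) applies to each driver other than $S$. For $S$, either $q$ is in her pool, or $U$ has just left and so have the relays. Then Lemma \ref{lem:trigger}(c) applies.

(b) In such a block, $F^1$, $F^2$ and $U$ leave before the turn of the pool, so Lemma \ref{lem:trigger} applies. Relative to a pawn, row $0$ has lag $-T$ and the other numbered rows have lag $0$. She ties with none of them.

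(c) A slow route involves no wait. If $q$ is a pawn, all numbered rows have lag $0$ by (a), and each delays her. Otherwise, the pawns of her main traps come from another block and have lag $0$ by (b). Both neighbours have lag $0$ and avoid slow routes. By \eqref{eq:guard}, $q^-$ could only delay a pawn of level $z+T$, and $q^+$ one of level $z$. Neither guards that level. So each main trap fires if $q$ arrives with a wait equal to its level, and her wait reaches $M$.

For $q=S$ we must also check that she waits at the alarm. By (a) and Lemma \ref{lem:trigger}(a), her relays leave in lap $\ell+1$. No pawn of her pool left in lap $\ell$. So both relays have lag $0$.

(d) Here $q\in\{A,B\}$, so everybody leaves just after $q$. No alarm delays $S$, since her relays leave before her. For a driver or relay $i\neq q$, neighbour $i^-$ leaves just before $i$. Neighbour $i^+$ either leaves just after $i$, or is $q$ and leaves just before $i$ by a slow route. So every main trap has a guard in position. The claim follows from (F1), (F2) and (b).\qed
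\end{proof}

Lap $\ell$ simulates step $\ell$ of the register game. Call a history that ends at a turn \emph{faithful} if nobody has left and every gate has picked correct values. If a flag has been set, we also require that its owner has not moved since. There are finitely many faithful histories, by the promise and K\"onig's lemma. Each determines a position of the register game. Its \emph{loser} is the player who has lost, or who loses from there under optimal play.

\begin{lemma}\label{lem:loser}
From a faithful history, every SPE play remains faithful, with the same loser, up to the loser's next turn. She then leaves by her slow route.
\end{lemma}
\begin{proof}
We use backward induction on faithful histories. Let it be the turn of $i$, in lap $\ell$.

First, an observation. Suppose that $i$ is a register, $A$ or $B$, that she stays, and that some $q$ leaves first before her next turn. One of the two blocks of her parity does not contain $q$. By Lemma \ref{lem:stampede}(a,b), the pawns of that block all end their columns with the same lag relative to $i$, either $0$ or $-T$. We call this block \emph{reliable}.

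\emph{Case 1: $i$ is the loser and her flag has been set.} The slow route costs $\ell T+T+1$, and the fast one costs at least $\ell T+M$. We show that staying costs at least $\ell T+T+2$. By Lemma \ref{lem:stampede}(c), this is clear unless she leaves in lap $\ell+1$, by the fast route, and not first. In that case route $0$ of her flag is not in position, since the flag has value $1$ at its doors of laps $\ell+1$ and $\ell+2$. The reliable block supplies a trap whose level plus lag is $0$, followed by one for which it is $1$. By (F3) their pawns are not delayed by the guard. So $i$ has waited at least two rounds after these traps.

\emph{Case 2: $i$ is the loser and no flag has been set.} If she stays, then by induction she takes the slow route one lap later. Taking it now is strictly better, and is also better than the fast route.

\emph{Case 3: $i$ is the other one of $A,B$.} If she stays, then by induction the loser takes the slow route before the next turn of $i$, and the flag of $i$ keeps value $0$. Then $i$ leaves in lap $\ell+1$. Her flag leaves in lap $\ell+1$ if $i=A$, and in lap $\ell+2$ if $i=B$, so it is in position. By Lemma \ref{lem:stampede}(d) and (F2), she pays $\ell T+T$. This is less than she pays by leaving now.

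\emph{Case 4: $i\notin\{A,B\}$.} If she stays and keeps the history faithful, then by induction $A$ or $B$ takes a slow route before her next turn. She pays at most $\ell T+T+16<\ell T+M$. So she stays. It remains to consider a register who picks a value in this lap.

Suppose that $i$ is a choice. Either value gives a faithful history, whose loser leaves in lap $\ell$. All pawns leave in that lap and $i$ leaves in the next, so the pawns have lag $-T$. If the loser is the owner of $i$, the guarding route is unused and the extra trap of $i$ fires. Otherwise the guard is in position and the trap does not fire. So $i$ picks a winning value for her owner whenever there is one, and the loser is unchanged.

Suppose that $i$ is a gate whose inputs have values $(y,y')$. If she picks the correct value, all registers leave in lap $\ell+1$ with their current values. Each extra trap on her route belongs to a pair different from $(y,y')$, so it has a guard in position. She pays $\ell T+T$. With the wrong value, she could pay as little only by leaving in lap $\ell+1$, not first, and without waiting. But her route then has a trap for $(y,y')$, from the reliable block, whose level plus lag is $0$. Its guards are not in position, since her inputs still have values $y,y'$ at their doors of lap $\ell+1$. By (F3), this trap fires unless she has already waited. So she picks the correct value.\qed
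\end{proof}

\begin{proof}[Theorem \ref{th:find}]
An SPE exists, and by Lemmas \ref{lem:garage} and \ref{lem:rigid1} its paths are those of an SPE of the garage game. Apply Lemma \ref{lem:loser} at the first turn. In lap $0$, gate $x_0$ picks the correct value and the loser of the register game leaves by her slow route. Lemma \ref{lem:stampede} determines all other paths. So the SPE paths are unique and reveal the loser. Lemma \ref{lem:register} concludes.\qed
\end{proof}

\section{The Complexity of Equilibrium Existence}

\begin{theorem}\label{th:exist}
\textsc{FRoG/$\mathcal R$/Exist} is EXPTIME-hard under (RO) and (RE).
\end{theorem}

With simultaneous moves, a yes-instance needs a pure equilibrium in every subgame, so we use a different construction. One agent is asked to make a small sacrifice. She will do so only if a second agent would punish her for refusing. The punishment is itself a sacrifice, which a third agent must enforce, and so on. These threats can continue forever exactly when $A$ wins the register game.

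\begin{definition}[Automata game]
We are given nondeterministic automata over $\{0,1\}$, each with one initial state and with at least one transition for every state and letter. In step $k=0,1,\dots$, \emph{Spoiler} picks a letter and \emph{Keeper} moves every automaton along it. Spoiler wins if at some point all automata are in final states. Otherwise Keeper wins.\qedef
\end{definition}

\begin{lemma}\label{lem:automata}
Deciding whether Keeper wins is EXPTIME-hard.
\end{lemma}
\begin{proof}
Given a register game, read the letter of step $k$ as the value written in that step. There is one automaton for each gate and each choice of $A$. It counts steps modulo $m$ and has an absorbing, non-final dead state. A gate automaton stores the values of its inputs and dies if its gate is given a wrong value. A choice automaton guesses its value in the preceding step and dies if it is given the other one. The automaton of the flag of $B$ also dies when that flag is set. All living states are final, except that the automaton of the flag of $A$ is final only once that flag has been set. So Spoiler wins exactly by announcing true values until $A$ loses, and Keeper's guesses are the moves of $A$. Hence Keeper wins if and only if $A$ does.\qed
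\end{proof}

Call an automaton trivial if it has a single state, which is final. By adding trivial automata, number the given ones $0,\dots,3T-2$, for a new parameter $T\ge4$. Add three more trivial ones, numbered $3T-1,3T,3T+1$. Each automaton is represented by an agent, called a \emph{cell}. \emph{Tick} $k\ge1$ is round $kT$.

\subsubsection{The crowd.}
The \emph{crowd} consists of the cells, $3T$ \emph{shooters}, and \emph{pawns}. Its members are at a door at every tick and have no other decisions. There are three grids, each with $T$ shooters as rows $0,\dots,T-1$. For every shooter $h$ and every $0\le w<T$, there is a junction $X(h,w)$ with two new pawns. These pawns are columns of the two grids that do not contain $h$, one in each. Columns are ordered by $w$. The cells are further columns of the first grid, placed last in order of their numbers.

A shooter visits her row and then $X(h,0),\dots,X(h,T-1)$. A pawn visits her column and then her junction $X$. Shooters have the highest priority. The timing is as follows.
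\begin{itemize}
\item The owner of a column ties with row $w$ if she left one tick earlier than that shooter and has waited $w$ rounds.
\item A pawn who has not waited enters $X(h,w)$ one round before $h$ if $h$ left one tick earlier than the pawn and has waited $w$ rounds.
\end{itemize}

At tick $k+1$, the door of a cell records $k\bmod3$, a state $s$ of her automaton, and the last letter $a$ that she read (initially $0$). She may stay, choosing a letter and a transition from $s$ along it. She may leave by a route $\hit(k-1,a)$. If $s$ is not final, she may also leave by a route $\veto(k)$. Cell $3T+1$ always has this last option. Route indices are taken modulo $3$, and $\hit(k,0)=\hit(k,1)$ for cells $3T$ and $3T+1$. Each route of a cell has one first junction, described below, followed by her column as a common suffix.

\subsubsection{The officers.}
There are three \emph{officers}, ranked below the crowd. Step $k$ belongs to officer $O_k$, with indices modulo $3$. In round $kT+1$ she has four options: leave by her \emph{sacrifice} route, leave by her \emph{claim} route, or stay and pick one of the two letters. After picking $a$, she reaches a door in round $(k+1)T+2$. There she may leave by her \emph{letter route} $a$, or stay until step $k+3$. The decisions around step $k$ are therefore:
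\[
\begin{array}{c|c|c|c|c}
kT+1&(k+1)T&(k+1)T+1&(k+1)T+2&(k+2)T\\\hline
\ O_k\text{ chooses}\ &\ \text{crowd}\ &\ O_{k+1}\text{ chooses}\ &\ O_k\text{ may leave}\ &\ \text{crowd}\
\end{array}
\]
Put $\theta_k=(k+3)T$. Apart from waits, the routes of step $k$ cost
\[
\text{letter: } kT,\qquad \text{claim: } \theta_k,\qquad \text{sacrifice: } \theta_k+1 .
\]

Letter route $a$ of $O_k$ meets the routes $\hit(k,a)$ of cells $c=0,\dots,3T+1$, in this order. The last two junctions form a common suffix of both letter routes. The junction with cell $3T$, called $W_k$, is also the only junction of the sacrifice route of $O_{k+1}$. Suppose that $O_k$ leaves in step $k$ and the cells leave at tick $k+2$. Then:
\begin{itemize}
\item for $c\ne3T$, she ties with cell $c$ if she has waited $c$ rounds;
\item cell $3T$ enters $W_k$ one round before her if she has waited $3T$ rounds, and ties there with $O_{k+1}$ if $O_{k+1}$ sacrifices in step $k+1$.
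\end{itemize}

The claim route meets the routes $\veto(k)$ of cells $0,\dots,3T-2$ and then of cell $3T+1$. Suppose that $O_k$ claims in step $k$ and the cells leave at tick $k+1$. She ties with a cell $c\le3T-2$ if she has not waited, and with cell $3T+1$ if she has waited one round.

\subsubsection{The opening.}
In step $0$ only, the sacrifice route of $O_0$ is replaced by an \emph{opening} route of the same cost. For this, her first decision is made at a separate copy of the corresponding garage vertex.

Two more agents $u,v$ leave in round $0$ and choose among routes $u_0,u_1$ and $v_0,v_1$ of equal cost. Let $\varphi(v_b)=u_b$ and $\varphi(u_a)=v_{1-a}$. Each of these four routes $\rho$ has junctions $P_\rho$ and $Q_\rho$, in this order. It also has a \emph{messenger} and a \emph{partner}, who leave in round $0$ and have no choices. The messenger ties with the user of $\rho$ at $P_\rho$ and goes on to $Q_{\varphi(\rho)}$. The partner visits only $Q_{\varphi(\rho)}$, one round before the user of $\varphi(\rho)$. The messenger enters it together with the partner if she has waited one round. The priorities are
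\[
\text{officers}\succ u,v\succ\text{messengers and partners}.
\]
So after choices $u_a,v_b$, agent $u$ waits one round if $a=b$, and $v$ waits one round if $a\neq b$. This is matching pennies. Finally, $u_1$ has a third junction, which is the only junction of the opening route. There $u$ ties with $O_0$ if she has not waited.

The construction takes polynomial time.

\begin{lemma}\label{lem:rigid2}
This junction system is rigid.
\end{lemma}
\begin{proof}
The junctions of the officers, the grids and the junctions $X$ come in this order, and each group is acyclic. A shooter who turns off her route reaches only lower rows, junctions $X$ of other shooters, and other sinks. A pawn of $X(h,w)$ who turns in her grid cannot reach the row of $h$ or the column of the other pawn of $X(h,w)$, since they are in other grids. Later columns lead to $X(h,w')$ only for $w'>w$. A cell who turns at her first junction or in the grid reaches no column except those of cells with larger numbers. An officer who turns reaches the first grid or the suffix of another officer's route, and neither leads to her sink.

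The junctions of the opening form a separate acyclic part. A turn at $P_\rho$ takes $u$ or $v$ to the end of a route of the other one, and takes the messenger to $Q_\rho\ne Q_{\varphi(\rho)}$. Later turns lead only to other sinks.\qed
\end{proof}

\begin{lemma}\label{lem:crowd}
The cost of a crowd member depends only on the ticks at which crowd members leave, and is non-decreasing in her own. If all the others leave at tick $k+1$, she pays the same whether she leaves at tick $k$ or $k+1$.
\end{lemma}
\begin{proof}
A cell never waits at her first junction. At $W_k$ this is because she and $O_{k+1}$ always enter in rounds that are congruent modulo $3T$. This gives the first claim, with Lemma \ref{lem:mono}.

If all leave together, nobody waits in a grid and no shooter waits at all. Suppose that one member leaves a tick earlier. By Lemma \ref{lem:mono}, the others still enter her junctions in the same rounds. She therefore waits once at each of the $T$ junctions of her column or, if she is a shooter, at each of her $T$ junctions $X$. From there on she is exactly where she would have been.\qed
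\end{proof}

\begin{lemma}\label{lem:officer}
The following holds in every play.
\begin{enumerate}
\item[(a)] If $O_k$ claims in step $k$ and pays more than $\theta_k$, then some cell $c\le3T-2$ leaves at tick $k+1$ in a non-final state.
\item[(b)] If $O_k$ takes letter route $a$ in step $k$ and pays more than $\theta_k$, then all cells $c\le3T-2$ stay and read $a$ at tick $k+1$, and $O_{k+1}$ sacrifices in step $k+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each route of a cell or officer is available only once every $3T$ rounds, and the agents that $O_k$ meets have not waited earlier. So each tie requires the prescribed wait modulo $3T$. With exactly the prescribed wait, it requires exactly the prescribed leaving round.

(a) Her first wait cannot occur at the junction of cell $3T+1$. So it is caused by a cell $c\le3T-2$ who took $\veto(k)$ at tick $k+1$.

(b) She waits more than $3T$ rounds. The last junction delays her only if her wait is $1$ modulo $3T$, so her wait exceeds $3T$ already after $W_k$. Among cells $0,\dots,3T-1$, those who delay her form an initial segment, since after a miss her wait stays below the number of the cell. Let $d$ be its length. Either $d=3T-1$ and she waits two rounds at $W_k$, or $d=3T$ and she waits there. Both cases require the other two users of $W_k$ to enter it in the prescribed round. So $O_{k+1}$ sacrifices in step $k+1$. Moreover, cells $0,\dots,3T-2$ take $\hit(k,a)$ at tick $k+2$, so they read $a$ at tick $k+1$.\qed
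\end{proof}

The choices of $u$ and $v$ do not affect the costs of the officers or the crowd. So the four subgames after round $0$ are copies of one game among these agents, which we call the \emph{machine}.

\begin{lemma}\label{lem:machine}
The machine has an SPE in which $O_0$ takes the opening route if and only if Keeper wins.
\end{lemma}
\begin{proof}
We count the opening as the sacrifice of step $0$.

($\Rightarrow$) Fix such an SPE. Call a history \emph{tense} at step $k$ if it ends in round $kT+1$, cells $0,\dots,3T-2$ are in their garages, and the SPE makes $O_k$ sacrifice. The first history is tense at step $0$, with the initial states.

At a tense history $O_k$ pays more than $\theta_k$, so each of her deviations also costs more than $\theta_k$. One deviation is to claim. By Lemma \ref{lem:officer}(a), some current state is not final. Another is to pick a letter $a$ and leave at the next door. By Lemma \ref{lem:officer}(b), the resulting play passes through a tense history at step $k+1$, in which the automata have moved along $a$. Keeper wins by answering each letter with these moves.

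($\Leftarrow$) Fix a winning strategy of Keeper. Call a history \emph{regular} if no officer or crowd member has left and, at each tick $k+1$ so far, the cells have read the letter of step $k$ and moved as Keeper would. At a regular history we prescribe:
\begin{itemize}
\item in round $kT+1$, officer $O_k$ sacrifices;
\item in round $(k+1)T+2$, officer $O_k$ stays;
\item at a tick, the crowd stays and keeps the history regular.
\end{itemize}
As soon as the history is not regular, an \emph{evacuation} begins and lasts forever. Each crowd member still in her garage leaves at the next tick. Cells take their $\hit$ routes, except that if the evacuation began with a claim, they take $\veto$ routes whenever they can. Each officer follows a cheapest continuation without sacrifice, given this behaviour of the crowd and any past sacrifices.

The evacuation is an equilibrium in all its subgames. For the crowd this is Lemma \ref{lem:crowd}. The cost of a letter or claim route depends only on the crowd and on sacrifices, which do not react to the officer. So she is optimal among continuations without sacrifice. A sacrifice in step $k$ costs more than $\theta_k$. A letter route in the same step costs at most $\theta_k$ by Lemma \ref{lem:officer}(b), since nobody will sacrifice in step $k+1$.

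It remains to check single deviations at regular histories.

\emph{The crowd at tick $k$.} As prescribed, $O_k$ sacrifices in the next round and the crowd leaves at tick $k+1$. After a deviation of one member, the others also leave at tick $k+1$. By Lemma \ref{lem:crowd} she gains nothing.

\emph{Officer $O_k$ in round $(k+1)T+2$.} If she leaves by her letter route $a$, the cells take $\hit(k,a)$ at tick $k+2$. She waits $3T$ rounds and pays $\theta_k$. If she stays, $O_{k+2}$ sacrifices and the cells take $\hit(k+1,\cdot)$ at tick $k+3$. She can then take a letter route in step $k+3$ without meeting anyone, and pay $\theta_k$.

\emph{Officer $O_k$ in round $kT+1$.} Sacrificing costs $\theta_0+1$ if $k=0$. If $k\ge1$, she loses a tie to cell $3T$ at $W_{k-1}$. Officer $O_{k-1}$ enters that junction later, because she either waits $3T$ rounds before it or leaves at least $3T$ rounds later. So sacrificing costs at most $\theta_k+2$.

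If she claims, some cell is in a non-final state, since Keeper's strategy is winning. The first such cell and cell $3T+1$ delay her, and she pays $\theta_k+2$.

If she picks a letter $a$, the history stays regular. Then $O_{k+1}$ sacrifices and the cells take $\hit(k,a)$ at tick $k+2$. Leaving at the next door, she waits $3T+2$ rounds and pays $\theta_k+2$. Taking a letter route in step $k+3$ instead, she reaches $W_k$ in the same round and pays the same. Every other continuation costs at least $\theta_{k+3}$. So no deviation is profitable.\qed
\end{proof}

\begin{proof}[Theorem \ref{th:exist}]
If Spoiler wins, then by Lemma \ref{lem:machine} an SPE would not use the opening route after any choices of $u$ and $v$. Round $0$ would be matching pennies, which has no pure equilibrium. So there is no SPE.

If Keeper wins, play the SPE of Lemma \ref{lem:machine} in all four subgames, and play $u_0,v_0$ in round $0$. Agent $v$ does not wait. Agent $u$ waits one round, and on $u_1$ she would wait one round behind $O_0$. So this is an SPE.

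By Lemmas \ref{lem:garage} and \ref{lem:rigid2}, under either rule the \frog\ has an SPE if and only if Keeper wins. Lemma \ref{lem:automata} concludes.\qed
\end{proof}

\section{A Matching Upper Bound}

\begin{theorem}\label{th:upper}
\textsc{FRoG/RR/Find} can be solved in exponential time. Under (RO) and (RE), \textsc{FRoG/$\mathcal R$/Exist} is in EXPTIME, and hence is EXPTIME-complete.
\end{theorem}
\begin{proof}
We compute the largest self-generating family of cost vectors, in the manner of \cite{abreu1990}. A \emph{state} consists of the contents of the queues, the agents who have not yet started and, under (RR), the agents who have yet to move in the current round. There are exponentially many states and joint decisions. A \emph{promise} at a state gives each remaining agent a number of rounds until her arrival. This number is in $\{0,\dots,L\}$ if she can still reach her sink, and is $\infty$ otherwise.

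Let a joint decision $a$ lead from $s$ to $s^a$. A promise $y$ at $s^a$ defines a vector $\hat y$ at $s$: add the duration of the move (one round, or zero within a round of (RR)), and give $0$ or $\infty$, as appropriate, to agents who exit during the move.

Start with the set $\Pi(s)$ of all promises at each state $s$. At a state with remaining agents, repeatedly delete $x\in\Pi(s)$ unless both of the following hold.
\begin{itemize}
\item $\Pi(s')$ is non-empty for every successor $s'$ of $s$.
\item There are $a$ and $y\in\Pi(s^a)$ with $x=\hat y$, such that whenever $a'$ differs from $a$ only in the decision of one agent $i$, some $y'\in\Pi(s^{a'})$ has $\hat y'_i\ge x_i$.
\end{itemize}
This stops in exponential time.

The vectors of remaining costs of an SPE, over all histories, are promises and witness these conditions for each other. So none is ever deleted. Conversely, suppose that a promise survives at the initial state. Assign surviving promises to all histories from the root down. At a history with promise $x$, prescribe the witness $a$. Pass on $y$ after $a$, the witness $y'$ after a unilateral deviation, and any surviving promise after other decisions. Finite promises count down to arrival, so all promises equal the true remaining costs. No single deviation is profitable, and we have an SPE. Its paths are obtained by following the witnesses for at most $L$ rounds.\qed
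\end{proof}

\section{Conclusion}

On general digraphs with individual sinks, the complexity of pure SPEs in sequential routing games is exponential time. Unlike PSPACE-hardness, this gives lower bounds that need no assumption.

\begin{corollary}
There is $\varepsilon>0$ such that no deterministic algorithm solves \textsc{FRoG/RR/Find}, \textsc{FRoG/RO/Exist} or \textsc{FRoG/RE/Exist} in time $O(2^{N^\varepsilon})$ on inputs of size $N$. Moreover, no polynomial-time algorithm that maps a game and a history to a decision plays an SPE in every \frog\ under (RR).
\end{corollary}
\begin{proof}
By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^k)$ on inputs of length $k$. Our reductions map it to instances of size $O(k^c)$ for some $c$, and $\varepsilon=1/(2c)$ works. An algorithm that plays an SPE could be simulated for $L$ rounds to solve \textsc{FRoG/RR/Find}.\qed
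\end{proof}

So edge priorities alone do not make equilibria tractable. Our instances use many sinks, whereas the existence result of \cite{cao2017} uses one. We leave open the complexity for a bounded number of sinks, and for mixed strategies.

\begin{thebibliography}{BGMR26}

\bibitem[APS90]{abreu1990}
Dilip Abreu, David Pearce, and Ennio Stacchetti.
\newblock Toward a Theory of Discounted Repeated Games with Imperfect Monitoring.
\newblock {\em Econometrica}, 58(5):1041--1063, 1990.

\bibitem[ARV08]{ackermann2008}
Heiner Ackermann, Heiko R\"oglin, and Berthold V\"ocking.
\newblock On the Impact of Combinatorial Structure on Congestion Games.
\newblock {\em Journal of the ACM}, 55(6), 2008.

\bibitem[BBG$^+$20]{brihaye2020}
Thomas Brihaye, V\'eronique Bruy\`ere, Aline Goeminne, Jean-Fran\c{c}ois Raskin, and Marie van den Bogaard.
\newblock The Complexity of Subgame Perfect Equilibria in Quantitative Reachability Games.
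\newblock {\em Logical Methods in Computer Science}, 16(4):8:1--8:43, 2020.

\bibitem[BGMR26]{bruyere2026}
V\'eronique Bruy\`ere, Christophe Grandmont, No\'emie Meunier, and Jean-Fran\c{c}ois Raskin.
\newblock Subgame Perfection in Graph Games with $\omega$-Recognizable Preference Relations.
\newblock arXiv:2609.22906, 2026.

\bibitem[BMSS20]{bertrand2020}
Nathalie Bertrand, Nicolas Markey, Suman Sadhukhan, and Ocan Sankur.
\newblock Dynamic Network Congestion Games.
\newblock arXiv:2009.13632, 2020.

\bibitem[CCCW17]{cao2017}
Zhigang Cao, Bo Chen, Xujin Chen, and Changjun Wang.
\newblock A Network Game of Dynamic Traffic.
\newblock In {\em EC}, pages 695--696, 2017. Full version: arXiv:1705.01784.

\bibitem[CCCW21]{cao2021}
Zhigang Cao, Bo Chen, Xujin Chen, and Changjun Wang.
\newblock Atomic Dynamic Flow Games: Adaptive vs.\ Nonadaptive Agents.
\newblock {\em Operations Research}, 69(6):1680--1695, 2021.

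\bibitem[CJKU19]{correa2019}
Jos\'e Correa, Jasper de Jong, Bart de Keijzer, and Marc Uetz.
\newblock The Inefficiency of Nash and Subgame Perfect Equilibria for Network Routing.
\newblock {\em Mathematics of Operations Research}, 2019. doi:10.1287/moor.2018.0968.

\bibitem[CKS81]{chandra1981}
Ashok Chandra, Dexter Kozen, and Larry Stockmeyer.
\newblock Alternation.
\newblock {\em Journal of the ACM}, 28(1):114--133, 1981.

\bibitem[FL83]{fudenberg1983}
Drew Fudenberg and David Levine.
\newblock Subgame-Perfect Equilibria of Finite- and Infinite-Horizon Games.
\newblock {\em Journal of Economic Theory}, 31(2):251--268, 1983.

\bibitem[HMRT11]{hoefer2011}
Martin Hoefer, Vahab Mirrokni, Heiko R\"oglin, and Shang-Hua Teng.
\newblock Competitive Routing over Time.
\newblock {\em Theoretical Computer Science}, 412(39):5420--5432, 2011.

\bibitem[HPS$^+$18]{harks2018}
Tobias Harks, Britta Peis, Daniel Schmand, Bjoern Tauer, and Laura Vargas Koch.
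\newblock Competitive Packet Routing with Priority Lists.
\newblock {\em ACM Transactions on Economics and Computation}, 6(1):4:1--4:26, 2018.

\bibitem[Ism17]{ismaili2017}
Anisse Ismaili.
\newblock Routing Games over Time with FIFO Policy.
\newblock In {\em WINE}, pages 266--280, 2017.

\bibitem[Ism18]{ismaili2018}
Anisse Ismaili.
\newblock The Complexity of Sequential Routing Games.
\newblock arXiv:1808.01080, 2018.

\bibitem[PST12]{paesleme2012}
Renato Paes Leme, Vasilis Syrgkanis, and \'Eva Tardos.
\newblock The Curse of Simultaneity.
\newblock In {\em ITCS}, pages 60--67, 2012.

\bibitem[SC79]{stockmeyer1979}
Larry Stockmeyer and Ashok Chandra.
\newblock Provably Difficult Combinatorial Games.
\newblock {\em SIAM Journal on Computing}, 8(2):151--174, 1979.

\bibitem[WHK14]{werth2014}
T.~L. Werth, M.~Holzhauser, and S.~O. Krumke.
\newblock Atomic Routing in a Deterministic Queuing Model.
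\newblock {\em Operations Research Perspectives}, 1(1):18--41, 2014.

\end{thebibliography}

\end{document}
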